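# The Lasso Is Admissible Without Being Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang interpret regularized empirical risk minimization as a Bayesian method whose prior is placed on the data distribution. Such an interpretation would certify that no other learning rule generalizes better under every distribution. This paper asks whether the Lasso has such a prior, and whether the certificate holds regardless. First, for all but extreme penalty levels, no norm-regularized rule with a smooth, strictly convex prediction loss is Bayes for a prior whose marginal law of the sample has full support. Second, the Lasso is nevertheless exactly admissible among all distributions with a bounded density, for every sample size, dimension and penalty level, provided that the covariate domain is a neighborhood of the origin. The same holds for the elastic net, SLOPE and least squares with any polyhedral norm penalty. Third, with binary labels, removing any small ball around the origin from the covariate domain reverses the conclusion for large samples. We construct a rule that dominates the Lasso there, and the construction also dominates Wasserstein-robust logistic regression.

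## I. Introduction

### A. Background

Consider the learning problem $\min_{x\in\mathbb R^d}R_{\mathbb P}(x)$, where

$$R_{\mathbb P}(x):=\mathbb E_{\mathbb P}\,h(x,\xi),\qquad h(x,\xi):=\ell(a^\top x,y).$$

Here $\xi=(a,y)$ consists of a covariate vector and a label, and $\mathbb P$ is an unknown distribution on a compact set $\Xi$. Given an i.i.d. sample $D=(\xi_1,\dots,\xi_n)$, the **norm-regularized rule** is

$$\hat x(D)\in\operatorname*{argmin}_{x\in\mathbb R^d}\ \sum_{i=1}^n h(x,\xi_i)+\tau\|x\|+\tfrac12x^\top Mx, \tag{1}$$

where $\|\cdot\|$ is a norm, $\tau>0$ and $M\succeq0$. The usual weight of the penalty against the average loss is $\lambda=\tau/n$. The Lasso [2] is the case of the squared loss, the $\ell_1$ norm and $M=0$.

### B. Problem Statement

A **rule** is a measurable map $\delta:\Xi^n\to\mathbb R^d$. Its **expected generalization error** is

$$\operatorname{Err}(\delta,\mathbb P):=\mathbb E_{D\sim\mathbb P^n}\,R_{\mathbb P}(\delta(D)).$$

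Wang and Wang [1, Thm. 5] show that a regularizer of the form $f(x)=\mathbb E_{\hat{\mathbb P}}h(x,\xi)$ gives the Bayes rule of a Dirichlet-process prior on $\mathbb P$. They regard this condition as mild and conclude that every regularized method is Bayesian. We ask two questions.

1. Is (1) the Bayes rule of *some* prior on $\mathbb P$, Dirichlet or not?
2. If it is not, can another rule have no larger $\operatorname{Err}$ at every $\mathbb P$ and smaller $\operatorname{Err}$ at some $\mathbb P$?

### C. Literature Review

The Dirichlet process [3] explains ridge regression through pseudo-observations. For the squared loss, however, $\mathbb E_{\hat{\mathbb P}}h(\cdot,\xi)$ is always quadratic. The representations of other penalties in [1], and of the Lasso by Bariletto and Ho [4, Prop. 2.1], let $\hat{\mathbb P}$ depend on the decision $x$. They therefore do not define a prior.

In the Gaussian location model, admissible estimators are generalized Bayes and hence analytic [5], so soft thresholding is inadmissible. The positive results there hold up to a constant factor. Chatterjee [6] proved one for convex-constrained least squares, and Chen, Guntuboyina and Zhang [7] extended it to convex penalties. Kur, Putterman and Rakhlin [8] obtained a weaker version for random design. Suboptimality of the Lasso for particular designs or tunings is studied in [9], [10].

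Without parametric assumptions, exact admissibility is usually proved by the stepwise Bayes method [11], [12]. It has been applied to estimators of functionals such as the mean [13] and to the empirical distribution function [14], using priors on discrete distributions.

### D. Research Gaps and Motivations

To our knowledge, neither question has been answered for the Lasso. The Gaussian result suggests that a rule with a kink should be neither Bayes nor admissible. In the distribution-free setting of [1], the first half of this expectation is correct. The second half depends on the covariate domain.

### E. Contributions

1. Under mild conditions, (1) is not Bayes for any prior that allows all samples (Theorem 1).
2. Least squares with a polyhedral norm penalty is exactly admissible when the covariate domain is a neighborhood of the origin (Theorem 2). This is the main result.
3. When no observation has zero loss gradient at $x=0$, an explicit rule dominates (1) for a wide range of penalty levels (Theorem 3).
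4. With binary labels, the Lasso is consequently admissible on the unit ball and inadmissible on each spherical shell (Corollary 1).

### F. Notations, Preliminaries, and Organization

| Notation | Description |
|---|---|
| $\mathcal M(\Xi)$ | Borel probability measures on $\Xi$, with the weak topology |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_*$ | Euclidean norm; dual of the norm in (1) |
| $\ell'$, $\ell''$ | derivatives of $\ell$ in its first argument |
| $z(\xi)$ | the score $-\nabla_xh(0,\xi)=-\ell'(0,y)\,a$ |
| $S$ | $\sum_{i=1}^n z(\xi_i)$ |
| $\bar z_{\mathbb P}$ | $\mathbb E_{\mathbb P}z=-\nabla R_{\mathbb P}(0)$ |
| $G$ | $\max_{\xi\in\Xi}\lVert z(\xi)\rVert_*$ |
| $a_L$, $a_\perp$ | orthogonal projections of $a$ on a subspace $L$ and on $L^\perp$ |

Section II presents the results and Section III concludes. Appendix A collects preliminaries, and Appendices B–F contain the proofs.

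## II. Main Results

Subsection II-A fixes the concepts. Subsection II-B answers the first question, and Subsections II-C and II-D answer the second. Subsections II-E and II-F give comparisons and examples.

### A. Bayes Rules and Admissibility

**Assumption 1.** The loss $\ell$ is nonnegative, the functions $\ell,\ell',\ell''$ are jointly continuous, and $\ell''>0$. The rule $\hat x$ is any measurable selection in (1). □

The squared loss $\frac12(y-a^\top x)^2$ qualifies, with $z=ya$. So does the logistic loss with $y=\pm1$, with $z=ya/2$. Comparing with $x=0$ in (1) shows that $\hat x$ is bounded.

**Definition 1 (Bayes Rule).** A prior $\mathbb Q$ on $\mathcal M(\Xi)$ is *nondogmatic* if $\int\mathbb P^n(O)\,\mathbb Q(\mathrm d\mathbb P)>0$ for every nonempty open $O\subseteq\Xi^n$. A rule is *Bayes* for $\mathbb Q$ if it minimizes $\int\operatorname{Err}(\delta,\mathbb P)\,\mathbb Q(\mathrm d\mathbb P)$ over all rules $\delta$. □

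Every Dirichlet process whose base measure has full support is nondogmatic. Some restriction of this kind is needed. For example, the Lasso is trivially Bayes for a point mass at a distribution under which $ya$ has mean zero and is too small to cross the threshold.

**Definition 2 (Admissibility).** A rule $\delta$ *dominates* $\hat x$ on $\mathcal P\subseteq\mathcal M(\Xi)$ if $\operatorname{Err}(\delta,\mathbb P)\le\operatorname{Err}(\hat x,\mathbb P)$ for all $\mathbb P\in\mathcal P$, with strict inequality for at least one. If no rule does so, $\hat x$ is *admissible* on $\mathcal P$. □

### B. Norm Regularization Is Not Bayesian

**Theorem 1 (No Prior).** Suppose that $z(\xi_+)=-z(\xi_-)$ for some $\xi_+,\xi_-\in\Xi$, which may coincide. If $2G<\tau<(n-2)G$, then $\hat x$ is not Bayes for any nondogmatic prior.

*Proof.* See Appendix B, which applies the first-order Bayes condition to two perturbations. □

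**Remark 1.** The prior may depend on $n$ and $\tau$. The condition on $\tau$ reads $2G/n<\lambda<(1-2/n)G$, and for $\lambda>G$ the rule is identically zero. Thus only extreme penalty levels are left out. In particular, the hypothesis of [1, Thm. 5] cannot be removed by passing to non-Dirichlet priors. □

### C. The Lasso Is Admissible

**Assumption 2.** The loss is the squared loss, and the unit ball of $\|\cdot\|$ is a polytope. Moreover $\Xi=\mathcal A\times\mathcal Y$, where $\mathcal A\subset\mathbb R^d$ is compact with $0$ in its interior, and $\mathcal Y\ne\{0\}$ is the compact support of a probability measure $\nu$ on $\mathbb R$. □

Let $\mu$ be the product of Lebesgue measure on $\mathcal A$ and $\nu$. Let $\mathcal P_\mu$ be the set of distributions with a bounded $\mu$-density. The choice of $\nu$ covers both real and binary labels.

**Theorem 2 (Admissibility).** Under Assumption 2, let $n,d\ge1$, $\tau>0$ and $M\succeq0$ be arbitrary. If a rule $\delta$ satisfies

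$$\operatorname{Err}(\delta,\mathbb P)\le\operatorname{Err}(\hat x,\mathbb P)\qquad\text{for all }\mathbb P\in\mathcal P_\mu,$$

then $\delta=\hat x$ $\mu^n$-almost everywhere. In particular, $\hat x$ is admissible on $\mathcal P_\mu$.

*Proof.* See Appendix E, which combines the two lemmas below. □

By Theorem 1, a single nondogmatic prior cannot prove this in general. We instead split part of the sample space into cells and give each cell its own prior.

For $s>0$ put $B:=\{|a|\le s\}\times\mathcal Y$. Given sets $W_1,\dots,W_n$, disjoint from each other and from $B$, and a vector $\mathbf m$ of $n$ nonnegative integers with sum at most $n$, define the **cell**

$$\Omega_{\mathbf m}:=\{D:\ \text{exactly } m_i \text{ points lie in } W_i \text{ for each } i,\ \text{and all others lie in } B\}.$$

For a subspace $L\subseteq\mathbb R^d$, let $\mathcal V_L$ be the Euclidean space of pairs $(J,\beta)$, with $J$ a symmetric operator on $L$ and $\beta\in L$. Let $\mathcal V_L^+$ be the subset where $J\succ0$, and put

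$$T_L(\xi):=(a_La_L^\top,\ y\,a_L)\in\mathcal V_L.$$

If $L=\{0\}$, then $\mathcal V_L=\mathcal V_L^+$ is one point, $J^{-1}\beta$ means $0$, and integration over $\mathcal V_L$ means evaluation.

**Lemma 1 (Ridge Form on Cells).** For $\mu^n$-almost every $(\xi_1^0,\dots,\xi_n^0)$, there are $s>0$ with $B\subseteq\Xi$ and neighborhoods $W_i$ of $\xi_i^0$ with the following properties. The $W_i$ have positive measure and are disjoint from each other and from $B$. For each $\mathbf m$ there are a subspace $L$, a point $t_0\in\mathcal V_L$ and a compact set $\mathcal T\subseteq\mathcal V_L^+$ such that every $D\in\Omega_{\mathbf m}$ satisfies

$$t(D):=t_0+\sum_{j=1}^nT_L(\xi_j)=(J,\beta)\in\mathcal T\qquad\text{and}\qquad\hat x(D)=J^{-1}\beta .$$

*Proof.* See Appendix C for a dimension count. □

For $\theta\in\mathcal V_L$, let $\mathbb P_\theta$ be the distribution on $B$ with $\mu$-density $e^{\langle\theta,T_L\rangle}/Z(\theta)$, where $Z(\theta)$ is the normalizing constant.

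**Lemma 2 (Conjugate Prior for a Cell).** For every compact $\mathcal T\subseteq\mathcal V_L^+$ there are $\alpha,\gamma,C>0$ such that, for all $t=(J,\beta)\in\mathcal T$:

1. the weight $\omega_t(\theta):=e^{\langle\theta,t\rangle}Z(\theta)^{-\alpha}$ is at most $Ce^{-\gamma|\theta|}$;
2. the function $x\mapsto\int R_{\mathbb P_\theta}(x)\,\omega_t(\theta)\,\mathrm d\theta$ has the unique minimizer $J^{-1}\beta$ on all of $\mathbb R^d$.

*Proof.* See Appendix D, which uses the integration by parts of Diaconis and Ylvisaker [15]. □

**Remark 2.** Theorem 2 extends to unbounded data. If $\delta$ is no worse than $\hat x$ at all bounded, compactly supported densities on $\mathbb R^{d+1}$, apply the theorem on an increasing sequence of cubes. It also covers randomized competitors, because the proof is unchanged when $\delta$ has an independent random seed. □

### D. Domination When Small Covariates Are Excluded

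**Theorem 3 (Domination).** Suppose that the set $z(\Xi)$ is symmetric about the origin, spans $\mathbb R^d$ and does not contain $0$. There is a constant $K$, depending only on $\Xi$, $\ell$ and the norm, with the following property. Whenever $K\le\tau\le n/K$, there are a rule $\delta$, a constant $c>0$, an integer $n_0<n$ and a closed set $O\subseteq\Xi^{n_0}$ with nonempty interior such that

$$\operatorname{Err}(\delta,\mathbb P)\le\operatorname{Err}(\hat x,\mathbb P)-c\,\mathbb P^{n_0}(O)\qquad\text{for all }\mathbb P\in\mathcal M(\Xi).$$

Hence $\delta$ is never worse than $\hat x$, and it is strictly better at every distribution with full support.

*Proof.* See Appendix F. The rule is given in (8). □

The norm need not be polyhedral here. The range of $\tau$ includes the common choice $\lambda\asymp n^{-1/2}$ for all large $n$.

**Corollary 1 (Ball Versus Shell).** Consider the Lasso with labels in $\{-1,1\}$, on the class of distributions with a bounded density.

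1. If the covariate domain is $\{|a|\le1\}$, the Lasso is admissible for all $n$ and $\tau$.
2. If it is $\{r\le|a|\le1\}$ with $0<r<1$, the Lasso is inadmissible whenever $K\le\tau\le n/K$, where $K=K(r,d)$.

In both cases it is not Bayes for any nondogmatic prior when $2<\tau<n-2$.

*Proof.* Here $z=ya$ and $G=1$. Apply Theorems 2, 3 and 1, respectively. □

### E. Comparisons With Existing Literature

*1) Approximate admissibility.* The results of [6]–[8] exclude uniform improvement by more than a constant factor. Theorem 2 excludes any improvement. The models differ, so neither statement implies the other. In particular, Theorem 2 is consistent with improvements inside a Gaussian submodel. It says that such an improvement must be paid for at some other distribution with a density.

*2) Stepwise Bayes arguments.* Treating groups of samples in order of infinitely separated probabilities is the idea of [11]–[14]. The new point is that the active set of the Lasso can be frozen on cells built from a fixed sample and small covariates. Each cell then admits an exact conjugate prior, and only distributions with densities are needed. Almost sure uniqueness for polyhedral penalties is known [16], [17]. Lemma 1 also needs strict complementarity, with repeated observations and possibly discrete labels, so we prove it directly.

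*3) Improving rules with kinks.* Dominating a nonsmooth rule by a small perturbation follows the spirit of Shao and Strawderman [18] for the positive-part James–Stein estimator. Their argument uses Gaussian identities, whereas the perturbation in Theorem 3 has to work for every distribution.

### F. Concrete Examples

*1) Sparse linear regression.* Theorems 1 and 2 apply to the Lasso, the elastic net, SLOPE, $\ell_\infty$ regularization and the fused Lasso with a positive $\ell_1$ term. On the domain $\{|a|\le1,\ |y|\le1\}$, each is admissible, including when $d>n$. None is Bayes for a nondogmatic prior in the range of Theorem 1.

*2) Wasserstein-robust logistic regression.* Take a type-1 Wasserstein ball of radius $\epsilon$ around the empirical distribution, with labels fixed and covariates moving in $\mathbb R^d$ at cost $\|\cdot\|_*$. The worst-case logistic loss equals the empirical loss plus $\epsilon\|x\|$ [19]. The robust rule is therefore (1) with $\tau=n\epsilon$ and $M=0$. If the true covariates lie on the unit sphere or in $\{-1,1\}^d$, Theorem 3 shows that this rule is dominated for every radius in $[K/n,1/K]$.

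## III. Discussions and Conclusions

The Bayesian interpretation in [1] does not extend to norm regularizers. For the Lasso, its main decision-theoretic consequence survives: no rule generalizes uniformly better. The reason is that distributions concentrated on small covariates can test a competitor near almost any prescribed sample without changing the active set. Theorem 3 shows that the conclusion can fail once those distributions are removed.

Three limitations should be noted.

1. Theorem 2 identifies a competitor only almost everywhere. It does not exclude gains at singular distributions obtained by changing the rule on a null set.
2. The gain in Theorem 3 may be extremely small. The rule establishes inadmissibility and is not proposed for practical use.
3. We do not decide admissibility on the ball for non-polyhedral norms, such as the group Lasso. Nor do we decide it for normalized covariates when the label can be zero.

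## Appendix A. Technical Preliminaries

**Fact 1.** Under Assumption 1:

(a) We have $\langle S,\hat x\rangle\ge\tau\|\hat x\|$. Moreover $\hat x=0$ if $\|S\|_*<\tau$, and $\hat x\neq0$ if $\|S\|_*>\tau$.

(b) The quantity $\Delta_{\mathbb P}(x):=\langle x,\nabla R_{\mathbb P}(x)+\bar z_{\mathbb P}\rangle$ is nonnegative. It is positive if $\langle z(\xi),x\rangle\ne0$ for some $\xi\in\operatorname{supp}\mathbb P$.

*Proof.* By convexity, $\sum_ih(x,\xi_i)\ge\sum_ih(0,\xi_i)-\langle S,x\rangle$. Comparing $\hat x$ with $0$ in (1) gives the first two claims in (a). The third holds because $0$ is optimal only if $\|S\|_*\le\tau$.

For (b), write $\Delta_{\mathbb P}(x)=\mathbb E_{\mathbb P}\big[a^\top x\,\big(\ell'(a^\top x,y)-\ell'(0,y)\big)\big]$. The integrand is continuous and nonnegative, and it is positive wherever $a^\top x\ne0$. □

**Polytopes.** Under Assumption 2, $\tau\|\cdot\|$ is the support function of the polytope $\mathcal C:=\{v:\|v\|_*\le\tau\}$. For a nonempty face $F$ of $\mathcal C$, including $\mathcal C$ itself, its normal cone is

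$$N_F:=\{x:\langle v,x\rangle=\tau\|x\|\ \text{for all }v\in F\}.$$

This polyhedral cone contains no line and has dimension $d-\dim F$. If $L=\operatorname{span}N_F$ and $v\in F$, then $\operatorname{aff}F=v_L+L^\perp$. A point $v$ in the relative interior $\operatorname{ri}F$ is a subgradient of $\tau\|\cdot\|$ at $x$ if and only if $x\in N_F$.

**Semialgebraic dimension** [20, Ch. 4]. The image of a semialgebraic set under a projection is semialgebraic and has no larger dimension. If the image has dimension at most $p$ and every fiber has dimension at most $q$, the set has dimension at most $p+q$. A semialgebraic subset of $\mathbb R^k$ of dimension less than $k$ is Lebesgue-null.

## Appendix B. Proof of Theorem 1

Suppose that $\hat x$ is Bayes for a nondogmatic prior $\mathbb Q$. For a bounded measurable $u:\Xi^n\to\mathbb R^d$, differentiate the Bayes risk of $\hat x+\eta u$ at $\eta=0$. This gives

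$$\int\mathbb E_{D\sim\mathbb P^n}\big\langle u(D),\nabla R_{\mathbb P}(\hat x(D))\big\rangle\,\mathbb Q(\mathrm d\mathbb P)=0. \tag{2}$$

Let $U_+$, $U_-$ and $V$ be open neighborhoods of $\xi_+$, $\xi_-$ and a maximizer of $\|z\|_*$. Put

$$O_1:=U_+\times U_-\times U_+\times\cdots\ \ (n-1\text{ factors}),\qquad O_2:=U_+\times U_-\times V^{n-2}.$$

The scores of the alternating sequence $\xi_+,\xi_-,\xi_+,\dots$ sum to $0$ or $z(\xi_+)$. Since $2G<\tau<(n-2)G$, small enough neighborhoods give $\|S\|_*<\tau$ on $O_1\times\Xi$ and $\|S\|_*>\tau$ on $O_2$.

First take $u=\mathbf 1_{O_1}(\xi_1,\dots,\xi_{n-1})\,z(\xi_n)$. By Fact 1(a), $\hat x=0$ wherever $u\ne0$. So (2) becomes

$$\int\mathbb P^{n-1}(O_1)\,|\bar z_{\mathbb P}|^2\,\mathbb Q(\mathrm d\mathbb P)=0 .$$

Hence $\bar z_{\mathbb P}=0$ for $\mathbb Q$-almost every $\mathbb P$ that gives positive mass to both $U_+$ and $U_-$.

Next take $u=\mathbf 1_{O_2}\hat x$. Only such $\mathbb P$ contribute to (2), which becomes

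$$\int\mathbb E_{D\sim\mathbb P^n}\big[\mathbf 1_{O_2}\,\Delta_{\mathbb P}(\hat x)\big]\,\mathbb Q(\mathrm d\mathbb P)=0 .$$

On $O_2$, Fact 1(a) gives $\langle S,\hat x\rangle>0$, so $\langle z(\xi_i),\hat x\rangle>0$ for some $i$. Almost surely $\xi_i\in\operatorname{supp}\mathbb P$, and then $\Delta_{\mathbb P}(\hat x)>0$ by Fact 1(b). The integral is therefore positive because $\mathbb Q$ is nondogmatic. This is a contradiction. □

## Appendix C. Proof of Lemma 1

For the squared loss, (1) depends on the data only through $H=\sum_ja_ja_j^\top$ and $b=\sum_jy_ja_j$. It reads

$$\min_x\ \tfrac12x^\top(H+M)x-b^\top x+\tau\|x\|. \tag{3}$$

A point $x$ is a minimizer if and only if $v:=b-(H+M)x$ is a subgradient of $\tau\|\cdot\|$ at $x$. Define

$$\Sigma:=\bigcup_F\ F\times(N_F\setminus\operatorname{ri}N_F),$$

where $F$ runs over the proper nonempty faces of $\mathcal C$. This set has dimension at most $d-1$. Each $(v,x)\in\Sigma$ satisfies $v\ne0$ and $\langle v,x\rangle=\tau\|x\|$. Call $(H,b)$ *degenerate* if some minimizer $x$ of (3) has $(v,x)\in\Sigma$.

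*Step 1: degeneracy has measure zero.* Fix $\mathbf m$ and labels $y_1,\dots,y_n$. Put $H_{\mathbf m}=\sum_im_ia_ia_i^\top$ and $b_{\mathbf m}=\sum_im_iy_ia_i$. If this pair is degenerate, some $(v,x)\in\Sigma$ satisfies

$$\sum_{i=1}^n m_i\,(y_i-a_i^\top x)\,a_i=v+Mx. \tag{4}$$

We claim that for fixed $(v,x)\in\Sigma$, the solutions $(a_1,\dots,a_n)$ of (4) form a set of dimension at most $(n-1)d$.

If $x=0$, then (4) is $\sum_im_iy_ia_i=v\neq0$. Its solution set is empty or an affine subspace of codimension $d$.

If $x\ne0$, put $p_i=a_i^\top x$. Taking the inner product of (4) with $x$ gives

$$\sum_im_i(y_i-p_i)p_i=\tau\|x\|+x^\top Mx>0 .$$

This polynomial equation fails at $p=0$, so its solutions form a set of dimension at most $n-1$. For each solution $p$, the coefficients $m_i(y_i-p_i)$ are not all zero. Then (4) confines the components of the $a_i$ orthogonal to $x$ to an affine space of dimension $(n-1)(d-1)$. Adding the two dimensions proves the claim.

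Letting $(v,x)$ vary in $\Sigma$, the degenerate designs lie in a semialgebraic set of dimension at most $(n-1)d+d-1<nd$. The condition is also semialgebraic jointly in covariates and labels, so Fubini's theorem applies. Thus, for $\mu^n$-almost every sample, all of the finitely many pairs $(H_{\mathbf m},b_{\mathbf m})$ are nondegenerate.

*Step 2: nondegeneracy is stable.* Let $(H,b)$ be one of these nondegenerate pairs, and let $x$ be a minimizer of (3). Let $F$ be the face with $v\in\operatorname{ri}F$, and put $L=\operatorname{span}N_F$. Then $x\in\operatorname{ri}N_F$. For $F=\mathcal C$ this holds because $N_F=\{0\}$.

The compression of $H+M$ to $L$ is positive definite. Otherwise $(H+M)e=0$ for some nonzero $e\in L$, since $H+M\succeq0$. Every point of $N_F$ on the line $x+\mathbb Re$ would then be a minimizer with the same $v$. As $N_F$ contains no line, one such point would lie on its relative boundary, contradicting nondegeneracy.

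Now let $(H',b')$ be close to $(H,b)$ with $H'\succeq0$. Let $J'$ be the compression of $H'+M$ to $L$, and define

$$x':=J'^{-1}(b'_L-v_L),\qquad v':=b'-(H'+M)x'. \tag{5}$$

These points depend continuously on $(H',b')$ and equal $x,v$ at $(H,b)$. Also $x'\in L$ and $v'_L=v_L$, so $v'\in\operatorname{aff}F$. On a small compact neighborhood of $(H,b)$ we therefore have $J'\succ0$, $x'\in\operatorname{ri}N_F$ and $v'\in\operatorname{ri}F$. Hence $x'$ is a minimizer for $(H',b')$.

It is the only one. If $x''$ is another, the convex quadratic part of the objective is affine on the segment from $x'$ to $x''$, so $(H'+M)(x''-x')=0$. Then $x''$ has the same $v'$, so it lies in $N_F\subseteq L$. Since $J'\succ0$, we get $x''=x'$.

*Step 3: choice of the cells.* Almost every sample satisfies the conclusion of Step 1 and consists of distinct points of $\operatorname{supp}\mu$ with nonzero covariates. Fix such a sample. As $s$ and the neighborhoods $W_i$ shrink, the pair $(H,b)$ of $D\in\Omega_{\mathbf m}$ converges uniformly to $(H_{\mathbf m},b_{\mathbf m})$. Here we use that $\mathcal Y$ is bounded.

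There are finitely many $\mathbf m$, so one choice of $s$ and the $W_i$ puts every cell in the corresponding neighborhood from Step 2. Formula (5) then gives the lemma with $t_0=(M_L,-v_L)$, where $M_L$ is the compression of $M$ to $L$. □

## Appendix D. Proof of Lemma 2

Write $T=T_L$.

*Step 1: decay.* We may assume $L\neq\{0\}$. Let $\psi(\theta):=\max_{\xi\in B}\langle\theta,T(\xi)\rangle$. This function is continuous and positively homogeneous. It is nonnegative because $T=0$ at $a=0$.

Suppose $\psi(\theta)=0$ for some $\theta=(\Theta,\vartheta)\ne0$, and fix a nonzero $y\in\mathcal Y$. Then $a^\top\Theta a+y\,\vartheta^\top a\le0$ for all small $a\in L$. This forces $\vartheta=0$ and $\Theta\preceq0$. Therefore $\langle\theta,t\rangle=\operatorname{Tr}(\Theta J)<0$ for every $t=(J,\beta)\in\mathcal T$.

It follows that the open sets $\{(\theta,t):\alpha\psi(\theta)>\langle\theta,t\rangle\}$, which increase with $\alpha$, cover the compact set $\{|\theta|=1\}\times\mathcal T$. So there are $\alpha,\gamma>0$ with

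$$\alpha\psi(\theta)-\langle\theta,t\rangle\ge2\gamma|\theta|\qquad\text{for all }\theta\in\mathcal V_L,\ t\in\mathcal T .$$

The map $T$ is uniformly continuous on $B$, and the restriction of $\mu$ to the compact set $B$ has full support. Hence there is $c>0$ such that, for every $\xi\in B$, the set $\{\xi'\in B:|T(\xi')-T(\xi)|\le\gamma/\alpha\}$ has measure at least $c$. Taking $\xi$ to attain $\psi(\theta)$ gives $Z(\theta)\ge c\,e^{\psi(\theta)-\gamma|\theta|/\alpha}$. Thus $\omega_t(\theta)\le c^{-\alpha}e^{-\gamma|\theta|}$.

*Step 2: the minimizer.* We have $\nabla_\theta\omega_t=(t-\alpha\,\mathbb E_{\mathbb P_\theta}T)\,\omega_t$. Both $\omega_t$ and this gradient are integrable, so the gradient integrates to zero:

$$\int\mathbb E_{\mathbb P_\theta}[T]\,\omega_t(\theta)\,\mathrm d\theta=\frac t\alpha\int\omega_t(\theta)\,\mathrm d\theta. \tag{6}$$

The reflection $a_\perp\mapsto-a_\perp$ preserves $B$, the measure $\mu$ on $B$, and $T$. Hence $\mathbb E_{\mathbb P_\theta}[a_\perp a_L^\top]=0$ and $\mathbb E_{\mathbb P_\theta}[y\,a_\perp]=0$. Expanding the squared loss and using (6),

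$$\frac{\int R_{\mathbb P_\theta}(x)\,\omega_t\,\mathrm d\theta}{\int\omega_t\,\mathrm d\theta}=\text{const}+\frac1\alpha\Big(\tfrac12x_L^\top Jx_L-\beta^\top x_L\Big)+\tfrac12x_\perp^\top\Lambda\,x_\perp .$$

Here $\Lambda$ is an average of the matrices $\mathbb E_{\mathbb P_\theta}[a_\perp a_\perp^\top]$. Each is positive definite on $L^\perp$ because $a$ has a density. The unique minimizer is therefore $x_L=J^{-1}\beta$, $x_\perp=0$. For $L=\{0\}$, the same expansion holds without the middle term. □

## Appendix E. Proof of Theorem 2

Let $\delta$ satisfy the hypothesis. Its error at $\mu/\mu(\Xi)$ is finite, and $\mathbb E[aa^\top]\succ0$ under this distribution. Hence $\delta\in L^2(\mu^n)$. Also $0\le R_{\mathbb P}(x)\le C(1+|x|^2)$ uniformly in $\mathbb P$. These two facts justify the limits and interchanges below.

Fix a sample and sets $B,W_1,\dots,W_n$ as in Lemma 1. We show that $\delta=\hat x$ almost everywhere on every cell.

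Suppose not. The numbers $e(\mathbf m):=\sum_im_i(n+1)^{i-1}$ are distinct. Among the cells on which $\{\delta\ne\hat x\}$ has positive measure, choose $\Omega_{\mathbf m}$ with the smallest $e(\mathbf m)$. Take $L$, $t_0$ and $\mathcal T$ for this cell from Lemma 1, and $\alpha$ from Lemma 2.

*Step 1: isolating the cell.* Fix $\theta\in\mathcal V_L$. Let $p_0,p_1,\dots,p_n$ be the probability densities proportional to $e^{\langle\theta,T_L\rangle}$ on $B,W_1,\dots,W_n$, respectively, and put $p=\sum_{i=0}^np_i$. For small $\varepsilon>0$ set $\varepsilon_i=\varepsilon^{(n+1)^{i-1}}$ and $\varepsilon_0=1-\sum_{i\ge1}\varepsilon_i$. Let $\mathbb P^{(\varepsilon)}\in\mathcal P_\mu$ have density $\sum_{i=0}^n\varepsilon_ip_i$.

The cells partition $(B\cup W_1\cup\dots\cup W_n)^n$. So the hypothesis at $\mathbb P^{(\varepsilon)}$ reads

$$\sum_{\mathbf k}\varepsilon^{e(\mathbf k)}\,\varepsilon_0^{\,n-\sum_ik_i}\int_{\Omega_{\mathbf k}}\big[R_{\mathbb P^{(\varepsilon)}}(\delta)-R_{\mathbb P^{(\varepsilon)}}(\hat x)\big]\prod_{j=1}^np(\xi_j)\,\mathrm d\mu^n\le0 .$$

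The terms with $e(\mathbf k)<e(\mathbf m)$ vanish by the choice of $\mathbf m$. All the integrals stay bounded as $\varepsilon\to0$, and $R_{\mathbb P^{(\varepsilon)}}\to R_{\mathbb P_\theta}$ pointwise. Divide by $\varepsilon^{e(\mathbf m)}$ and let $\varepsilon\to0$. Only the term $\mathbf k=\mathbf m$ remains.

On $\Omega_{\mathbf m}$, the product $\prod_jp(\xi_j)$ equals $\exp\langle\theta,\sum_jT_L(\xi_j)\rangle$ times a positive factor that does not depend on $D$. The same is true of $\omega_{t(D)}(\theta)$. We conclude that, for every $\theta$,

$$\int_{\Omega_{\mathbf m}}\big[R_{\mathbb P_\theta}(\delta(D))-R_{\mathbb P_\theta}(\hat x(D))\big]\,\omega_{t(D)}(\theta)\,\mu^n(\mathrm dD)\le0. \tag{7}$$

*Step 2: averaging.* Integrate (7) over $\theta$. Part 1 of Lemma 2 allows the $\theta$-integral to be taken first. By Lemma 1 and part 2 of Lemma 2, that inner integral is nonnegative for every $D\in\Omega_{\mathbf m}$, and it is positive whenever $\delta(D)\ne\hat x(D)$. The double integral is therefore positive, contradicting (7).

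*Step 3: conclusion.* In particular, $\delta=\hat x$ almost everywhere on $W_1\times\dots\times W_n\subseteq\Omega_{(1,\dots,1)}$. So almost every sample has an open neighborhood on which $\delta=\hat x$ almost everywhere. Countably many of these neighborhoods have the same union as all of them, which proves the theorem. □

## Appendix F. Proof of Theorem 3

The constants $c_i$ and $C_i$ below depend only on $\Xi$, $\ell$ and the norm. We enlarge $K$ finitely many times, noting that $n\ge K^2$.

Put $g:=\min_\Xi\|z\|_*>0$, $k:=\lceil2\tau/g\rceil$ and $n_0:=n-2k-1$. For large $K$ we have $k\le3\tau/g$, $n_0\ge n/2$ and $\tau\ge6G$. Split the sample as $D=(D_0,D_1,D_2,\xi_n)$, with blocks of sizes $n_0,k,k,1$. Let $S_0,S_1,S_2$ be the score sums of the first three blocks, and set

$$w_i:=\max\{0,\ 1-4\|S_i\|_*/\tau\},\qquad i=1,2 .$$

*Step 1: the set $O$.* Choose $d$ points with linearly independent scores. Their covariates $a^{(1)},\dots,a^{(d)}$ are then independent too. Pair each point with one of opposite score. Let $c_1$ be the smallest eigenvalue of $\sum_ja^{(j)}a^{(j)\top}$ divided by $10d$, and define

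$$O:=\Big\{D_0:\ \|S_0\|_*\le2G,\ \ \sum_{i\le n_0}a_ia_i^\top\succeq c_1nI\Big\}.$$

Listing the $d$ pairs cyclically gives a block satisfying both inequalities strictly once $n\ge7d$. So $O$ is compact with nonempty interior.

For $D_0\in O$, the objective $\Phi$ in (1) is strictly convex. Its minimizer $\hat x$ is thus unique, and it is continuous on $O\times\Xi^{2k+1}$. Let $c_2>0$ be the minimum of $\ell''(a^\top x,y)$ over $|x|\le1$ and $\xi\in\Xi$. Then

$$\Phi(x)-\Phi(0)\ge-|S|\,|x|+\tfrac12c_1c_2n|x|^2\qquad(|x|\le1).$$

Since $\|S\|_*\le(2k+3)G$, this bound and convexity give $|\hat x|\le C_1\tau/n<1$ for large $K$. Consequently, for all $\xi$ and $\mathbb P$,

$$\big|\langle z(\xi),\nabla R_{\mathbb P}(\hat x)+\bar z_{\mathbb P}\rangle\big|\le C_2\,\tau/n .$$

Choose $c_3$ with $\|\cdot\|_*\le c_3|\cdot|$ and put $\rho:=g/(24c_3)$. Enlarge $K$ so that $C_2\tau/n\le\rho^2/2$.

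*Step 2: a uniform lower bound.* From now on $D_0\in O$ is fixed, and $\mathbb E$ is taken over $(D_1,D_2,\xi_n)\sim\mathbb P^{2k+1}$. Put

$$\bar w:=\mathbb E\,w_1=\mathbb E\,w_2,\qquad\Gamma(\mathbb P,D_0):=\mathbb E\big[w_1\,\Delta_{\mathbb P}(\hat x)\big]\ge0 .$$

We claim that $\Gamma>0$ whenever $|\bar z_{\mathbb P}|\le\rho$. In that case, for large $K$,

$$\mathbb E\|S_1\|_*\le c_3\big(k\rho+\sqrt k\,\max_\Xi|z|\big)\le\tau/8+C_3\sqrt\tau<\tau/4 .$$

So some $D_1\in(\operatorname{supp}\mathbb P)^k$ has $w_1>0$. For this block, $\|S_0+S_1\|_*<2G+\tau/4<\tau$. Let the remaining $k+1$ points all equal one point $\xi\in\operatorname{supp}\mathbb P$. Then $\|S\|_*>(k+1)g-\tau>\tau$. Fact 1(a) gives $\hat x\ne0$ and

$$(k+1)\langle z(\xi),\hat x\rangle=\langle S,\hat x\rangle-\langle S_0+S_1,\hat x\rangle>0 .$$

By Fact 1(b), the continuous integrand $w_1\Delta_{\mathbb P}(\hat x)$ is positive at this point of the support of $\mathbb P^{2k+1}$. This proves the claim.

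The function $\Gamma$ is the integral of a continuous function against $\mathbb P^{2k+2}$, so it is continuous on the compact set $\mathcal M(\Xi)\times O$. Therefore

$$\kappa:=\min\{\Gamma(\mathbb P,D_0):\ |\bar z_{\mathbb P}|\le\rho,\ D_0\in O\}>0 .$$

*Step 3: the dominating rule.* For $0<\eta\le1$ define

$$\delta:=\hat x+\eta\,\mathbf 1_O(D_0)\,u,\qquad u:=\frac{w_1w_2}{\kappa}\,z(\xi_n)-w_1\hat x+\frac{\kappa}{\rho^2}\,z(\xi_n). \tag{8}$$

We bound the contribution of each term of $u$ to $\mathbb E\langle u,\nabla R_{\mathbb P}(\hat x)\rangle$.

- If $w_1w_2>0$, then $\|S\|_*<3G+\tau/2\le\tau$, so $\hat x=0$. By independence, the first term contributes exactly $-\bar w^2|\bar z_{\mathbb P}|^2/\kappa$.
- The second contributes $-\Gamma+\mathbb E[w_1\langle\hat x,\bar z_{\mathbb P}\rangle]\le-\Gamma+\bar w|\bar z_{\mathbb P}|$, because $|\hat x|\le1$.
- By Step 1, the third contributes at most $\kappa/2-\kappa|\bar z_{\mathbb P}|^2/\rho^2$.

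Add these bounds and use $r-r^2/\kappa\le\kappa/4$ with $r=\bar w|\bar z_{\mathbb P}|$. We obtain

$$\mathbb E\langle u,\nabla R_{\mathbb P}(\hat x)\rangle\le\frac{3\kappa}4-\Gamma-\frac{\kappa\,|\bar z_{\mathbb P}|^2}{\rho^2}\le-\frac\kappa4 .$$

The last inequality uses $\Gamma\ge\kappa$ if $|\bar z_{\mathbb P}|\le\rho$, and $\Gamma\ge0$ otherwise.

Finally, $u$ and $\hat x$ are bounded and $\ell''$ is continuous. So there is $A>0$, independent of $\mathbb P$, $D$ and $\eta$, with

$$R_{\mathbb P}(\hat x+\eta u)\le R_{\mathbb P}(\hat x)+\eta\langle u,\nabla R_{\mathbb P}(\hat x)\rangle+A\eta^2 .$$

Take $\eta=\min\{1,\kappa/(8A)\}$ and integrate over $D_0$. This gives

$$\operatorname{Err}(\delta,\mathbb P)\le\operatorname{Err}(\hat x,\mathbb P)-\frac{\eta\kappa}8\,\mathbb P^{n_0}(O)\qquad\text{for all }\mathbb P\in\mathcal M(\Xi).\qquad\square$$
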